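# Black-Box Private Estimation with Fewer Samples than Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time reduction that makes an arbitrary estimator differentially private and exploits the anisotropy of its error without being told anything about it. Suppose that on $m$ samples the estimator lands, with probability $1-e^{-t}$, in an unknown convex set $K\subset\mathbb R^d$ of radius $\alpha$. For any $k\ge t$, our $(\varepsilon,\delta)$-private algorithm takes $\tilde O(mk/(\varepsilon t))$ samples and has error $O(\alpha)+\sqrt{dt}\,w_k(K)/k$, where $w_k(K)$ is the distance of $K$ from the best $k$-dimensional affine subspace. Apart from logarithms, the ambient dimension multiplies only this residual. When the residual is small, privacy costs a factor $\tilde O(1/\varepsilon)$ in samples, even if $m$ and $t$ are far below $d$. We prove a matching lower bound, up to logarithmic factors, for every ellipsoid in unknown position.

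## 1 Introduction

Many statistical procedures work with far fewer samples than parameters, because their error is concentrated in a few directions. Differential privacy (DP) [DMNS06] tends to destroy this advantage. Noise must cover every direction in which one record could move the output, and the algorithm rarely knows these directions in advance.

Dagan, Jordan, Yang, Zakynthinou and Zhivotovskiy [DJY+24], building on [ALNP23], showed that the advantage survives for the mean of a subgaussian distribution with *known* covariance $\Sigma$. With $N$ samples, privacy adds error about $\operatorname{tr}(\Sigma^{1/2})/(\varepsilon N)$. For an unknown diagonal covariance they obtained a sample size growing as $d^{1/4}$. Gaucher et al. [GLS+26] then proved that some dependence on $d$ is unavoidable when $\Sigma$ is unknown.

These results concern the mean, where the contribution of each record is explicit. For a general estimator on $m$ samples, the standard efficient method is sample-and-aggregate [NRS07], which takes about $m\sqrt d/\varepsilon$ samples. The transformations from robustness to privacy [AUZ23, HKMN23] are inefficient in general and, as [DJY+24] point out, their volume arguments bring back the dimension.

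**Question.** *Can an arbitrary estimator be made private, efficiently, at a cost set by the unknown shape of its error instead of the dimension? What is the optimal cost?*

### 1.1 Our contributions

The *Kolmogorov width* of a bounded set $K\subset\mathbb R^d$ is
$$w_k(K)=\min_{A}\ \sup_{y\in K}\operatorname{dist}(y,A),$$
where $A$ ranges over affine subspaces of dimension at most $k$. For an ellipsoid it is the $(k+1)$-st largest semi-axis.

**Theorem 1.1 (Upper bound, informal).** *Let $T$ be an estimator on $m$ samples with $\Pr[T\notin K]\le e^{-t}$, where $K$ is an unknown convex subset of the ball of radius $\alpha$ around $\theta$. Assume $t\le\min\{m,k\}$ and that $t$ is at least logarithmic in the parameters. There is an $(\varepsilon,\delta)$-DP algorithm that takes $\tilde O(mk/(\varepsilon t))$ samples, runs in polynomial time with oracle access to $T$, and with high probability returns $\hat\theta$ with*
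$$\|\hat\theta-\theta\|\le4\alpha+\frac{\sqrt{dt}}{k}\,w_k(K).$$

Privacy holds for every $T$ and every data set. The estimator need not be robust, stable or continuous. The formal version, Theorem 4.1, also bounds the error in seminorms that the algorithm does not know. The following sample sizes suffice for error $O(\alpha)$, up to logarithms.

| Shape of $K$ (position unknown) | Samples |
|---|---|
| Arbitrary | $\frac m\varepsilon\,(1+\sqrt{d/t})$ |
| $w_j\le\alpha j^{-b}$ for all $j$ | $\frac m\varepsilon\,(1+(dt)^{1/(2+2b)}/t)$ |
| $w_j\le\alpha e^{-j/r}$ for all $j$, or $w_r\le\alpha/\sqrt d$ | $\frac m\varepsilon\,(1+r/t)$ |

**Theorem 1.2 (Lower bound, informal).** *Fix any ellipsoid $K$. There is a problem whose estimator lands with probability $1-e^{-t}$ in a rotated and translated copy of $K$, on which every $(\varepsilon,\delta)$-DP algorithm with $mk/(\varepsilon t)$ samples has error $\tilde\Omega(\sqrt{dt}\,w_{k-1}(K)/k)$.*

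Small widths arise whenever the estimate is a linear combination of anisotropic data.

**Corollary 1.3.** *Let the records have features $X_i\sim\mathcal N(\mu,\Sigma)$ and arbitrary labels, where $\Sigma$ is unknown with eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$. Suppose $T=\sum_{i\le m}c_iX_i$, where $c$ is any function of the data with $\|c\|\le\Lambda/\sqrt m$, and $\Pr[\|T-\theta\|>\alpha]\le e^{-t}/2$. For $t,k$ as in Theorem 1.1, the private error is at most*
$$4\alpha+\frac{\Lambda\sqrt{dt}}{k}\Big(\sqrt{\tfrac1m\textstyle\sum_{i\ge k}\sigma_i^2}+3\sigma_k\Big).$$

The sample mean has this form with $\Lambda=1$. So do $\ell_2$-regularized logistic regression and support vector machines, with $\Lambda$ the inverse regularization strength. If $\sigma_i\le i^{-b}$ with $b>1/2$ and $k=t$, the last term is $O(\Lambda\sqrt d\,t^{-b-1/2})$. For the mean of a Gaussian with an unknown, non-diagonal covariance and $\operatorname{tr}\Sigma^{1/2}\le1$, constant error therefore takes $\tilde O(d^{1/3}/\varepsilon)$ samples.

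### 1.2 Techniques

**From confidence to reweighting.** We cut the data into blocks so that one call to $T$ uses slightly fewer than $t$ of them. By a union bound, every such choice of blocks gives a value in $K$. We may therefore reweight the blocks in any data-dependent way, provided enough weight remains.

**Growing the noise.** We average $T$ over random subsets of blocks while maintaining a secret noise covariance $W$, initially $\lambda I$. The matrix $W$ grows in the directions in which $T$ fluctuates. Each block loses weight at a rate equal to its influence in the $W^{-1}$ norm. A single block is thus removed before it can change $W$ much, whereas a direction shared by many blocks enters $W$. The total loss of weight is bounded in terms of $\log\det(W/\lambda)$, and the widths of $K$ bound this determinant.

**Controlling feedback.** Changing one record changes the influences of other blocks, hence their weights, hence all later influences. We split this effect in two. One part is the linearization of a convex gradient flow in the weights and $W$ jointly, and it cannot expand. The other part can expand. To handle it, we perturb the weights by Gaussian noise whose covariance is proportional to the Gram matrix of the influences. In the analysis, a small shift of this noise cancels the expansion.

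### 1.3 Related work

**Black-box privacy.** Sample-and-aggregate is due to [NRS07], and FriendlyCore [TCK+22] supplies a Euclidean aggregator. For real-valued functions, [LRSS25, SS25] trade samples against oracle calls, and [BLMS26] give a polynomial-time method for monotone statistics. Afzali, Ashtiani and Smith [AAS26] study private evaluation of vector-valued black boxes. The transformations of [AUZ23, HKMN23] assume robustness to about $d/\varepsilon$ corruptions and, unlike ours, can give pure DP. PAC privacy [XD23] shapes noise by the sampling covariance of a black box, for a distributional privacy guarantee.

**Unknown covariance.** Noise with a secret, data-dependent covariance appears in [BGS+21, BHS23, KDH23], for the mean and with at least $d$ samples. Private subspace recovery [SS21] needs exact low rank or a large spectral gap.

**Sources of the tools.** Our influences are vector-valued versions of the stable influences of Boolean analysis [OD14]. Removing records that have leaked too much recalls individual privacy accounting [FZ21]. The joint rescaling of weights and $W$ resembles the Forster transform and the scaling flow of [KLLR18]. The determinant potential is familiar from online Newton methods [HAK07]. The privacy proof uses a Bismut–Elworthy–Li formula [EL94] with a partial control, in the spirit of [HM06]. The lower bound uses tracing [DSS+15].

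**Comparison with [DJY+24, GLS+26].** We treat arbitrary estimators and arbitrary unknown orientations. For the Gaussian mean with known or diagonal covariance, the specialized bounds of [DJY+24] can be sharper. For instance, their statistical term carries no factor $1/\varepsilon$. The subspace lower bound of [GLS+26] is the Gaussian-mean counterpart of Theorem 1.2 at constant $\varepsilon$.

### 1.4 Organization

Section 2 collects preliminaries. Section 3 analyzes the reweighting algorithm for bounded set functions. Section 4 derives the upper bounds, and Section 5 proves the lower bound.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, $g$ for a standard Gaussian vector, and $C,c$ for absolute constants. For a seminorm $\|\cdot\|_*$, let $\tau_*$ be the least constant such that
$$\mathbb E\Big\|\sum_i g_iz_i\Big\|_*\le\tau_*\Big(\sum_i\|z_i\|_*^2\Big)^{1/2}$$
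for all vectors $z_i$. It is at most $1$ for Euclidean seminorms, and $O(\sqrt{\log d})$ for the operator norm and for $\ell_p$ with $p\ge2$. Running times count real arithmetic operations and Gaussian draws.

### 2.1 Differential privacy

We write $Y\approx_{\varepsilon,\delta}Y'$ if $\Pr[Y\in O]\le e^\varepsilon\Pr[Y'\in O]+\delta$ for all events $O$, and symmetrically. An algorithm is $(\varepsilon,\delta)$-DP if this relation holds for its outputs on inputs differing in one record. A chain of $j$ such relations gives parameters $(j\varepsilon,je^{j\varepsilon}\delta)$.

**Fact 2.1** (Subsampling [BBG18]). *For $\varepsilon\le1$, running a $(1,\delta)$-DP algorithm on a uniformly random subset of at most an $\varepsilon/2$ fraction of the records is $(\varepsilon,\delta)$-DP.*

**Fact 2.2** ([TCK+22]; [DJY+24, Algorithm 1] with $M=I$). *Given $\Delta$ and $q\ge1$, there is a polynomial-time $(1,e^{-q})$-DP algorithm with the following property. On at least $Cq$ points of diameter at most $\Delta$, with probability $1-e^{-q}$ it returns their mean plus $sg$, for some $s\le\Delta$.*

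### 2.2 Concentration bounds

**Lemma 2.3.** *Let $q\ge2$.*

1. *For any vector $a$ and matrix $B$, $(\mathbb E\|a+Bg\|^q)^{2/q}\le\|a\|^2+q\|B\|_F^2$.*
2. *The $L^q$ norm of a quadratic polynomial in $g$ is at most $q$ times its $L^2$ norm.*
3. *A centered Gaussian vector $\xi$ satisfies $\|\xi\|_*\le3\sqrt q\,\mathbb E\|\xi\|_*$ with probability $1-e^{-q}$, and $\mathbb E\|\xi\|_*$ is monotone in its covariance. Also, $\|z\|_*\le2\|z\|\,\mathbb E\|g\|_*$ for all $z$.*

*Proof.* The function $a+Bg$ is the image of $a+\sqrt{q-1}\,Bg$ under the Ornstein–Uhlenbeck operator with parameter $(q-1)^{-1/2}$. Jensen's inequality and Gaussian hypercontractivity [OD14] give (1). Item (2) is hypercontractivity in degree two. Item (3) consists of standard Gaussian concentration and comparison inequalities [LT91]. ∎

## 3 Private reweighting of a bounded set function

Let $f:2^{[n]}\to\mathbb R^D$ satisfy $\|f(S)\|\le1$. The parameters are a noise floor $\lambda\in(0,1]$, an integer $q\ge C_0\log(2nD/\lambda)$, and a sampling rate $p$. Put
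$$Q=100q,\quad\gamma=Q^{-5},\quad\eta=Q^{-4},\quad\kappa=\frac1{nQ},\quad\nu=\frac{2p}{\gamma^2},$$
and assume $\nu\le1/2$.

In this section, "poly" denotes a quantity bounded by $(nDQ/\lambda)^{O(1)}$. We first choose the number of steps $L$ to be a large enough poly and set $h=1/L$. We then choose a tolerance $\zeta$ to be a small enough inverse poly. The constant $C_0$ is chosen last, so that every poly that occurs is at most $e^{q/10}$.

For $u\in[0,\infty)^n$, let $x_j=pe^{-u_j}$, and let $S\sim x$ contain each $j$ independently with probability $x_j$. The function $F(x)=\mathbb Ef(S)$ is multilinear. For $U\subseteq[n]$ and $W\succeq\lambda I$, define
$$a_U=\Big(\prod_{j\in U}\frac{x_j}\gamma\Big)\partial_UF(x),\qquad V=\sum_{U\ne\emptyset}a_Ua_U^\top,\qquad G_{jl}=\sum_{U\not\ni j,l}a_{U+j}^\top W^{-1}a_{U+l}.$$
Here $\partial_U$ is the mixed partial derivative and $U+j=U\cup\{j\}$. We write $\tilde a_U=W^{-1/2}a_U$. The matrix $G$ is a Gram matrix, and $G_{jj}=\sum_{U\ni j}\|\tilde a_U\|^2$ i\s the influence of $j$.

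Taylor expansion gives
$$f(S)=\sum_U\partial_UF(x)\prod_{j\in U}(1_{j\in S}-x_j),$$
and the products are orthogonal. Since $(x_j/\gamma)^2\le\nu x_j(1-x_j)$, it follows that
$$V\preceq\nu\operatorname{Cov}_{S\sim x}f(S),\qquad\sum_{U\ne\emptyset}2^{|U|}\|\tilde a_U\|^2\le1/\lambda.\tag{1}$$

These exponentially long sums can be estimated by sampling. Draw $S,S'\sim x$, independently across coordinates, with $\Pr[j\in S\cap S']=x_j^2(1+\gamma^{-2})\le x_j$. Let $D_jf(S)=f(S\cup\{j\})-f(S\setminus\{j\})$. The same expansion gives
$$V=\mathbb E f(S)f(S')^\top-FF^\top,\qquad G_{jl}=\frac{x_jx_l}{\gamma^2}\,\mathbb E\,D_jf(S)^\top W^{-1}D_lf(S').\tag{2}$$

> **Algorithm 1: Reweight.** Start from $u=0$, $W=\lambda I$, $M=0$. Apply the following simultaneous update $L$ times, where $(\cdot)_+$ is the coordinatewise positive part:
> $$u\gets\big(u+h\operatorname{diag}G+\mathcal N(0,\,hQ^{-2}G+h\kappa I)\big)_+,\qquad W\gets W+h\eta V,\qquad M\gets M+hF.$$
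> Return $Y\sim\mathcal N(M,W)$.

The *exact run* uses the true $F,V,G$. The *sampled run* replaces expectations by empirical averages and projects the estimates of $V$ and $G$ onto the positive semidefinite cone. A subscript $r$ denotes the value after $r$ steps.

**Theorem 3.1.** *The sampled run uses poly time and poly calls to $f$, and its output is $(1/5,e^{-q/2})$-indistinguishable from that of the exact run. If $f$ and $f'$ agree on all sets avoiding some index $i$, their sampled runs are $(1,e^{-q/3})$-indistinguishable.*

### 3.1 Accuracy analysis

In the exact run, let $\pi$ be the uniform mixture of the laws $S\sim x_r$ for $r<L$. The covariance of a mixture dominates the average covariance, so (1) gives
$$M_L=\mathbb E_\pi f(S),\qquad W_L\preceq\lambda I+\eta\nu\operatorname{Cov}_\pi f(S).\tag{3}$$

**Lemma 3.2 (Little weight is lost).** *Suppose all values of $f$ are within distance $w$ of a linear subspace of dimension at most $k'$, where $1\le k'\le n/Q^7$, and $\lambda\ge Q^2\nu w^2/n$. With probability $1-e^{-q/2}$, the exact run has $\sum_jx_{r,j}\ge0.9pn$ for all $r$.*

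*Proof.* Split $W_L$ into blocks along the subspace and its complement. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. By (3),
$$\log\det(W_L/\lambda)\le k'\log(1+1/\lambda)+\eta\nu w^2/\lambda\le k'q+\eta\nu w^2/\lambda.$$
Since $h\le\lambda$, each step increases $\log\det W$ by at least $\frac12h\eta\operatorname{tr}(W^{-1}V)$. By (1),
$$\operatorname{tr}G=\sum_U|U|\,\|\tilde a_U\|^2\le q\operatorname{tr}(W^{-1}V)+1.$$
Hence, on every trajectory,
$$\sum_{r<L}h\operatorname{tr}G_r\le Q^6k'+Q\nu w^2/\lambda+1\le3n/Q.\tag{4}$$

Let $z_r$ be the noise in step $r$, with conditional covariance $C_r$. By (4), $\sum_r\operatorname{tr}C_r\le\bar v:=4n/Q^3$. Define $y_0=0$ and $y_{r+1}=(y_r+z_r)_+$. By induction,
$$u_r\le y_r+\sum_{s<r}h\operatorname{diag}G_s$$
coordinatewise.

Apply Lemma 2.3(1) with one extra deterministic coordinate. It shows that
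$$\Big(\|y_r\|^2+q\big(\bar v-\textstyle\sum_{s<r}\operatorname{tr}C_s\big)\Big)^{q/2}$$
is a supermartingale. By Markov's inequality, $\|y_r\|^2\le e^2q\bar v\le n/Q^2$ for all $r$, except with probability $Le^{-q}$. On this event $\sum_ju_{r,j}\le4n/Q$, and Jensen's inequality gives $\sum_jx_{r,j}\ge pne^{-4/Q}\ge0.9pn$. ∎

### 3.2 Privacy analysis

Let $Y^f_s$ be the output of the exact run started from $u_i=s$ and $u_j=0$ for $j\ne i$. At $s=q$, index $i$ is almost never sampled. The main step compares $Y_0^f$ with $Y_q^f$ by differentiating in $s$.

**Derivatives.** Fix a state $z=(u,W,M)$ and a direction $\dot z=(\dot u,\dot W,\dot M)$. Dots denote derivatives in this direction. Put
$$E=W^{-1/2}\dot WW^{-1/2},\qquad\dot u(U)=\sum_{j\in U}\dot u_j.$$
Let $\Psi$ be the matrix whose $j$-th row lists the vectors $\tilde a_{U+j}$ over all $U$, with zeros where $j\in U$. Then $G=\Psi\Psi^\top$. Let $b=\Psi^\top\dot u$, so that $b_U=\sum_{l\notin U}\dot u_l\tilde a_{U+l}$.

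From $\dot x_j=-\dot u_jx_j$ we get $W^{-1/2}\dot a_U=-\dot u(U)\tilde a_U-\gamma b_U$. In particular, $W^{-1/2}\dot F=-\gamma b_\emptyset$. For $U\ne\emptyset$, define
$$c_U=W^{-1/2}\dot a_U-\tfrac12E\tilde a_U=-\big(\dot u(U)I+\tfrac12E\big)\tilde a_U-\gamma b_U.\tag{5}$$
Build $B$ from the $c_U$ as $\Psi$ was built from the $\tilde a_U$. Then
$$\dot G=\Psi B^\top+B\Psi^\top,\qquad\|B\|_F^2=\sum_U|U|\,\|c_U\|^2.\tag{6}$$

**A controlled tangent process.** Write the noise in one step as $\sqrt h(Q^{-1}\Psi\xi+\sqrt\kappa\,\xi')$, with $\xi,\xi'$ independent standard Gaussians. Along with the update $z\mapsto z^+$, evolve $\dot z$ and a scalar $Z$ by
$$\begin{aligned}
\dot u^+&=\Pi\big(\dot u+h\operatorname{diag}\dot G-h\gamma G\dot u+\sqrt h\,Q^{-1}B\xi\big),&\quad\dot W^+&=\dot W+h\eta\dot V,\\
Z^+&=Z-\sqrt h\,\gamma Q\langle b,\xi\rangle,&\dot M^+&=\dot M+h\dot F.
\end{aligned}$$
Here $\Pi$ zeroes the coordinates that were clipped by $(\cdot)_+$. The term $-h\gamma G\dot u$ is a control used only in the analysis, and $Z$ records its cost.

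**Lemma 3.3.** *Let $\psi$ be bounded and $C^1$ with bounded derivative, and let $\bar\psi(z)=\mathbb E\psi(z^+)$. Then $\bar\psi$ has the same properties, and*
$$D\bar\psi(z)[\dot z]-\bar\psi(z)Z=\mathbb E\big[D\psi(z^+)[\dot z^+]-\psi(z^+)Z^+\big].$$

*Proof.* Before clipping, $u^+$ is Gaussian. For a smooth function $\varphi$ of a Gaussian with mean $\mu$ and covariance $\Gamma$, the derivative of $\mathbb E\varphi$ is
$$\mathbb E\langle\nabla\varphi,\dot\mu\rangle+\tfrac12\langle\dot\Gamma,\mathbb E\nabla^2\varphi\rangle.$$
By (6) and Gaussian integration by parts, the second term equals $\mathbb E\langle\nabla\varphi,\sqrt h\,Q^{-1}B\xi\rangle$. Integration by parts also gives
$$\mathbb E\langle\nabla\varphi,h\gamma G\dot u\rangle=\mathbb E\big[\varphi\cdot\sqrt h\,\gamma Q\langle b,\xi\rangle\big],$$
so the control and the change in $Z$ cancel.

Since $\Gamma\succeq h\kappa I$, the Gaussian density is smooth in its parameters. This gives the regularity of $\bar\psi$, and it extends both identities to bounded Lipschitz $\varphi$ by mollification. Apply them to $\psi$ composed with clipping. The updates of $W$ and $M$ are deterministic and follow the chain rule. ∎

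Define the energy
$$\mathcal E=\|\dot u\|^2+\frac{\|E\|_F^2}{2\eta}+Q^3\|W^{-1/2}\dot M\|^2+Q^2Z^2.$$

**Lemma 3.4 (Energy inequality).** *From every state and direction, $\big(\mathbb E(\mathcal E^+)^{q/2}\big)^{2/q}\le(1+2h)\,\mathcal E$.*

*Proof.* Dropping $\Pi$ can only increase $\mathcal E^+$. It then becomes the squared norm of an affine function of $\xi$, so Lemma 2.3(1) applies. Write $\|c\|^2=\sum_{U\ne\emptyset}\|c_U\|^2$. The symbol $\doteq$ means equality up to $h^2\,\mathrm{poly}\cdot\mathcal E$.

*The weights.* Since $\dot G_{jj}=2\sum_{U\ni j}\langle\tilde a_U,c_U\rangle$ and $\dot u^\top G\dot u=\|b\|^2$,
$$\|\dot u+h\operatorname{diag}\dot G-h\gamma G\dot u\|^2\doteq\|\dot u\|^2+4h\sum_{U\ne\emptyset}\langle\dot u(U)\tilde a_U,c_U\rangle-2h\gamma\|b\|^2.$$

*The covariance.* Let $V_0=W^{-1/2}VW^{-1/2}$ and $V_1=W^{-1/2}\dot VW^{-1/2}$. Then
$$\|E^+\|_F^2=\operatorname{tr}\Big[\big((I+h\eta V_0)^{-1}(E+h\eta V_1)\big)^2\Big].$$
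Its first-order term is $2h\eta\,(\operatorname{tr}(EV_1)-\operatorname{tr}(EV_0E))$. We have $\operatorname{tr}(EV_0E)=\sum_{U\ne\emptyset}\|E\tilde a_U\|^2$, and (5) gives
$$\operatorname{tr}(EV_1)=\sum_{U\ne\emptyset}\big(2\langle E\tilde a_U,c_U\rangle+\|E\tilde a_U\|^2\big).$$
Therefore
$$\frac{\|E^+\|_F^2}{2\eta}\doteq\frac{\|E\|_F^2}{2\eta}+4h\sum_{U\ne\emptyset}\langle\tfrac12E\tilde a_U,c_U\rangle.$$

By (5), the sums from the weights and the covariance add up to
$$-4h\sum_{U\ne\emptyset}\langle c_U+\gamma b_U,c_U\rangle\le-3h\|c\|^2+4h\gamma^2\|b\|^2.$$

*The mean.* Since $W^+\succeq W$,
$$Q^3\|(W^+)^{-1/2}\dot M^+\|^2\le(1+h)Q^3\|W^{-1/2}\dot M\|^2+2hQ^3\gamma^2\|b\|^2.$$

*The noise.* By (1) and (5), sets with $|U|>q$ contribute at most $2^{-q}\mathrm{poly}\cdot\mathcal E$ to $\|B\|_F^2$. The other sets contribute at most $q\|c\|^2$. So the noise term in Lemma 2.3(1) is
$$qh\big(Q^{-2}\|B\|_F^2+\gamma^2Q^4\|b\|^2\big)\le h\|c\|^2+h\gamma\|b\|^2+h2^{-q}\mathrm{poly}\cdot\mathcal E.$$

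Now add the four parts. The coefficient of $h\|c\|^2$ is $-2$. The coefficient of $h\|b\|^2$ is $-\gamma+(4+2Q^3)\gamma^2<0$. What remains is at most
$$(1+h+h^2\mathrm{poly}+h2^{-q}\mathrm{poly})\,\mathcal E\le(1+2h)\,\mathcal E.\qquad∎$$

**Lemma 3.5.** $Y_0^f\approx_{1/5,\,e^{-q/2}}Y_q^f$.

*Proof.* Fix an event $O$ of positive Lebesgue measure and let $P(s)=\Pr[Y_s^f\in O]$. Start the tangent process with $\dot u$ equal to the $i$-th basis vector and all other components zero. Then $\mathcal E_0=1$, and Lemma 3.4 gives $\|\sqrt{\mathcal E_L}\|_{L^q}\le e$.

Apply Lemma 3.3 at each of the $L$ steps, with final test function $\psi(z)=\Pr[\mathcal N(M,W)\in O]$. Write $Y=M+W^{1/2}g$, with all quantities taken at step $L$. Differentiating the Gaussian density gives
$$P'(s)=\mathbb E\Big[1_O(Y)\Big(\langle W^{-1/2}\dot M,g\rangle+\tfrac12(g^\top Eg-\operatorname{tr}E)-Z\Big)\Big].$$
By Lemma 2.3, the inner parenthesis has $L^q$ norm at most
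$$e\,(\sqrt q\,Q^{-3/2}+qQ^{-2}+Q^{-1})\le6/Q.$$
Hölder's inequality gives $|P'|\le(6/Q)P^{1-1/q}$. Integrating over $[0,q]$,
$$|P(0)^{1/q}-P(q)^{1/q}|\le6/Q=0.06/q.$$
If $P(q)^{1/q}\ge1/2$, then $P(0)\le e^{0.12}P(q)$. Otherwise $P(0)\le0.56^q\le e^{-q/2}$. The reverse direction is symmetric. ∎

Both sampling error and the replacement of $f$ by $f'$ are small perturbations. Call a run *faithful to $f$* if it satisfies two conditions:

- It makes the Gaussian draws of Algorithm 1 using some $\hat G_r\succeq0$, $\hat M$ and $\hat W\succeq\lambda I$, which depend only on its history and an independent seed.
- Except with probability $e^{-q}$, these are all within Frobenius distance $\zeta$ of the values that the exact formulas for $f$ assign to its own history $u_0,u_1,\dots$.

**Lemma 3.6.** *A run faithful to $f$ is $(1/5,e^{-q/2})$-indistinguishable from the exact run for $f$ with the same start.*

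*Proof.* Replace any inaccurate estimate by the exact value. This changes the law by at most $e^{-q}$ in total variation. Now fix the seed.

Both runs consist of $L+1$ Gaussian draws. Given a common history, their means and covariances differ by at most $\zeta$, and the covariances are at least $\min\{h\kappa,\lambda\}I$. Under either law, each standardized draw has squared norm at most poly, except with probability $e^{-q}$. Its log-likelihood ratio is then at most $\zeta\,\mathrm{poly}\le1/(5L+5)$ in absolute value. Summing over the draws proves the claim. ∎

*Proof of Theorem 3.1.* By (2) and Hoeffding's inequality, poly samples per step make the sampled run faithful. Indeed, along a given history the errors in $W$ and $M$ only add up, and inversion is $\lambda^{-2}$-Lipschitz on $\{W\succeq\lambda I\}$. Lemma 3.6 gives the first claim.

Next consider the exact run for $f'$ started from $u_i=q$. While $u_i\ge q-1$, equation (2) gives $G_{ii}\le e^{-q}\mathrm{poly}\le\kappa$. The drift and the clipping only increase $u_i$, and the noise up to the first exit has total variance at most $2\kappa$. So $u_i\ge q-1$ throughout, except with probability $e^{-1/(4\kappa)}\le e^{-q}$.

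On this event $x_i\le e^{1-q}$. By (2), the values of $F,V,W,M,G$ computed from $f$ and from $f'$ along this history differ by at most $e^{-q}\mathrm{poly}\le\zeta$. The run is therefore faithful to $f$. Lemmas 3.5 and 3.6 give
$$\mathrm{Sampled}(f)\approx Y_0^f\approx Y_q^f\approx Y_q^{f'}\approx Y_0^{f'}\approx\mathrm{Sampled}(f'),$$
with parameters $(1/5,e^{-q/2})$ in each of the five links. ∎

## 4 Handling an unknown confidence region

It remains to make the estimator bounded and to choose the noise floor without knowing $w_k(K)$.

**Theorem 4.1.** *Let $\varepsilon\in(0,1]$, $\delta,\beta\in(0,1/2)$ and $\Delta>0$. Put $q=\lceil C\log(kd/(\beta\delta))\rceil$ and $Q=100q$, and suppose $Q\le t\le\min\{m,k\}$. For every $\mathbb R^d$-valued estimator $T$ on $m$ records, Algorithm 2 is $(\varepsilon,\delta)$-DP. It takes*
$$N=O\Big(\frac{mk\,Q^{12}}{\varepsilon t}\Big)$$
*records. Beyond handling the records, it uses $\mathrm{poly}(k,d,1/\beta,\log(1/\delta))$ operations and calls to $T$.*

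*Suppose the records are i.i.d. and $\Pr[T\notin K]\le e^{-t}$ for a closed convex set $K$ of diameter at most $\Delta$. Then for each seminorm $\|\cdot\|_*$, with probability $1-\beta$,*
$$\operatorname{dist}_*(\hat\theta,K)\le\sqrt{\frac tk}\;\tau_*\operatorname{diam}_*(K)+\frac{\sqrt t}{k}\big(w_k(K)+\beta\Delta\big)\,\mathbb E\|g\|_*.\tag{7}$$

Theorem 1.1 is the Euclidean case with $\Delta=2\alpha$ and $\beta\le1/(4\sqrt d)$. A polynomially loose $\Delta$ suffices, because we can decrease $\beta$. For a prediction loss $\|z\|_*^2=z^\top Hz$ with unknown $H$, we have $\mathbb E\|g\|_*\le\sqrt{\operatorname{tr}H}$, so $d$ does not appear in (7). If $T$ is randomized, we draw its seed once and fix it.

Set
$$\ell=\lfloor t/Q\rfloor,\qquad n=4kQ^{10},\qquad p=t/n,$$
so that $\nu=t/(2k)\le1/2$. Also set
$$R=\Delta(1+\sqrt d+\sqrt{2q}),\qquad s_j=\frac{2^j\beta\Delta}{kQ^4},\qquad J=\lfloor\log_2(\Delta/s_0)\rfloor<q,\qquad\rho=\frac{Q^2R^2}{\beta s_0}.$$

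> **Algorithm 2: Private black-box estimation.**
>
> 1. From a random subset of the records, form groups $0,\dots,J$, each with $n$ blocks of $\lceil m/\ell\rceil$ records. For a set $S$ of at least $\ell$ blocks in one group, let $T(S)$ be $T$ applied to the first $m$ records of its first $\ell$ blocks.
> 2. Evaluate $T$ on $\lfloor n/\ell\rfloor$ disjoint sets of $\ell$ blocks in group $0$. Apply Fact 2.2 to get $\theta_0$, using $0$ if it aborts.
> 3. For $j=1,\dots,J$, do the sampled run of Algorithm 1 on group $j$, with $\lambda_j=(s_j/\rho)^2$ and
> $$f(S)=\begin{cases}(\operatorname{clip}_R(T(S)-\theta_0)/\rho,\ 0)&|S|\ge\ell,\\(0,\ 1)&|S|<\ell.\end{cases}$$
> Here $\operatorname{clip}_R$ projects onto the ball of radius $R$. Call the output $(Y_j,y_j)\in\mathbb R^d\times\mathbb R$. The run *passes* if $|y_j|\le3\sqrt{q\lambda_j}$.
> 4. Return $\hat\theta_j=\theta_0+\rho Y_j$ for the first run that passes, or $\theta_0$ if none does.

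Both $n$ and $1/\lambda_j$ are polynomial in $k,d,Q,1/\beta$. So the condition on $q$ in Section 3 holds when $C$ is large.

### 4.1 Accuracy analysis

The groups contain at most $qn^\ell\le qe^{t/100}$ sets of $\ell$ blocks. Except with probability $e^{-q}$, all of them have $T(S)\in K$. By Fact 2.2, except with a further probability $2e^{-q}$, the set $K$ lies within distance $R$ of $\theta_0$. Fix data and $\theta_0$ with these properties, so clipping has no effect.

We analyze exact runs first. In run $j$, let $\omega=\pi(|S|<\ell)$. By (3), given the trajectory, $y_j$ is Gaussian with mean $\omega$ and variance at most $\lambda_j+\omega$.

**A run with a suitable floor passes.** Let $j^*\ge1$ be the first index with $s_j\ge\sqrt t\,w_k(K)/(kQ^4)$. Then $j^*\le J$ and
$$s_{j^*}\le\frac{2\sqrt t\,(w_k(K)+\beta\Delta)}{kQ^4}.\tag{8}$$
The values of $f$ lie within $w_k(K)/\rho$ of a linear subspace of dimension at most $k+2$. So Lemma 3.2 applies to run $j^*$. On its event, every step has $\mathbb E|S|\ge0.9t$, and a Chernoff bound gives $\omega\le e^{-q}\le\lambda_{j^*}$. The run then passes except with probability $2e^{-q}$.

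**A run that passes is accurate.** A Gaussian with mean $\omega>0$ and any variance falls in $[-a,a]$ with probability at most $2a/\omega$. For $\omega\ge2a$ this follows by maximizing the density over the variance, and otherwise it is trivial. Hence, given a trajectory with $\omega>s_j^2/R^2$, the run passes with probability at most
$$\frac{6\sqrt q\,R^2}{\rho s_j}\le\frac\beta Q.$$

Suppose instead that $\omega\le s_j^2/R^2$. Let $\bar y$ and $\Gamma$ be the mean and covariance of $T(S)$ under $\pi$ conditioned on $|S|\ge\ell$. By convexity, $\bar y\in K$. By (3), $\hat\theta_j$ is Gaussian with mean within $\omega R\le s_j$ of $\bar y$, and with covariance at most
$$s_j^2I+\eta\nu(\Gamma+\omega R^2I)\preceq2s_j^2I+\eta\nu\Gamma.$$
The matrix $\Gamma$ is a finite average of matrices $(z-\bar y)(z-\bar y)^\top$ with $z\in K$. Thus $\mathbb E\|\mathcal N(0,\Gamma)\|_*\le\tau_*\operatorname{diam}_*(K)$. By Lemma 2.3(3), except with probability $e^{-q}$,
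$$\|\hat\theta_j-\bar y\|_*\le Q\Big(s_j\,\mathbb E\|g\|_*+Q^{-2}\sqrt{t/k}\,\tau_*\operatorname{diam}_*(K)\Big).$$
For $j\le j^*$, this and (8) imply (7).

The bad events are that run $j^*$ fails, or that some run $j\le j^*$ passes while violating (7). Each concerns the output of one run, so Theorem 3.1 transfers the bounds to the sampled runs. The total failure probability is at most $e^{1/5}q\beta/Q+O(qe^{-q/2})\le\beta$.

### 4.2 Privacy analysis

Fix the subset chosen in Step 1 and change one record. If it is in group $0$, it changes one input to Fact 2.2, and everything else is post-processing. If it is in block $i$ of group $j\ge1$, it affects only run $j$, and only the values of $f$ on sets containing $i$. Theorem 3.1 applies because $\|f\|\le1$ for all data.

The algorithm is therefore $(1,\delta)$-DP on the selected records. There are $O(qnmQ/t)=O(mkQ^{12}/t)$ of them, and Fact 2.1 completes the proof of Theorem 4.1. ∎

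*Proof of Corollary 1.3.* Let $A$ be the span of $\mu$ and the top $k-1$ eigenvectors of $\Sigma$. Let $\Xi$ have as columns the projections of $X_i-\mu$ onto the remaining eigenvectors. Then $\operatorname{dist}(T,A)\le\Lambda\|\Xi\|_{\rm op}/\sqrt m$. By the Chevet–Gordon inequality and Gaussian concentration [LT91], except with probability $e^{-t-1}$,
$$\|\Xi\|_{\rm op}\le\Big(\sum_{i\ge k}\sigma_i^2\Big)^{1/2}+\sigma_k\big(\sqrt m+\sqrt{2t+2}\big)\le\Big(\sum_{i\ge k}\sigma_i^2\Big)^{1/2}+3\sigma_k\sqrt m.$$
Apply Theorem 1.1 to the intersection of the resulting neighborhood of $A$ with the ball of radius $\alpha$ around $\theta$. ∎

## 5 Lower bounds

**Theorem 5.1.** *Let $1\le t\le\min\{m,k\}/16$, $d\ge\max\{k,C\}$, $\varepsilon\le1$, $\delta\le\varepsilon k^{-C}$ and $a>0$. There are an estimator $T$ on $m$ samples and a family of instances $(P,\theta)$ with the following properties.*

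1. *On each instance, with probability $1-e^{-t}$, $T$ lies in a fixed ball of radius $a$ and dimension at most $k$ centered at $\theta$.*
2. *Every $(\varepsilon,\delta)$-DP algorithm with at most $mk/(\varepsilon t)$ samples has, on some instance and with probability at least $1/10$,*
$$\|\hat\theta-\theta\|\ge\frac{c\,a\sqrt{dt}}{k\sqrt{\log k}}.$$

An ellipsoid $K$ contains a concentric $k$-dimensional ball of radius $w_{k-1}(K)$, so Theorem 1.2 follows.

*Proof.* Rescale so that $a=3\sqrt{d/t}$. An instance consists of $\theta$ and distinct atoms $A_1,\dots,A_k\in\mathbb R^d$, such that the matrix with columns $A_j-\theta$ has operator norm at most $3\sqrt d$. A sample from $P$ is a uniformly random atom with probability $16t/m$, and is $\bot$ otherwise. The estimator averages the distinct atoms that it sees, returning $0$ if there are none.

Until $t$ atoms have appeared, each sample reveals a new one with probability at least $8t/m$. By a Chernoff bound, at least $t$ appear with probability $1-e^{-t}$. Their average is within $3\sqrt{d/t}$ of $\theta$, and it lies in $\theta+\operatorname{span}\{A_j-\theta\}$. This proves (1).

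For (2), suppose an algorithm has error at most $\alpha=c'd/(k\sqrt{\log k})$ with probability $0.9$ on every instance. Draw $\theta\sim\mathcal N(0,s^2I)$, and then draw $A_j\sim\mathcal N(\theta,I)$ independently. This gives a valid instance with probability at least $0.99$. Let $\bar A$ be the mean of the atoms and put $\xi=\sqrt k(\bar A-\theta)$.

As $s\to\infty$, the posterior of $\theta$ approaches $\mathcal N(\bar A,I/k)$ in expected total variation. So for large $s$, at a cost of $0.01$ in probability, we may treat $\xi$ as a standard Gaussian independent of the atoms and of $\hat\theta$. With probability $0.99$,
$$d/2\le\|\xi\|^2\le4d\qquad\text{and}\qquad|\langle\hat\theta-\bar A,\xi\rangle|\le3\|\hat\theta-\bar A\|.$$
If also $\|\hat\theta-\theta\|\le\alpha$, then
$$\frac1k\sum_j\langle\hat\theta-\theta,A_j-\theta\rangle=\frac{\|\xi\|^2}k+\frac{\langle\hat\theta-\bar A,\xi\rangle}{\sqrt k}\ge\frac d{2k}-\frac{3\alpha}{\sqrt k}-\frac{6\sqrt d}k\ge\frac d{4k}.$$
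Let $O_j$ be the event that $\|\hat\theta-\theta\|\le\alpha$ and $\langle\hat\theta-\theta,A_j-\theta\rangle\ge d/(4k)$. We have shown that $\sum_j\Pr[O_j]\ge0.87$.

Now replace every copy of $A_j$ in the sample by $\bot$. The output becomes independent of $A_j$ given $\theta$, so $O_j$ then has probability at most $\exp(-d^2/(32k^2\alpha^2))$. The number of copies is binomial with mean at most $16/\varepsilon$. It exceeds $r=\lceil100\log(k)/\varepsilon\rceil$ with probability at most $0.1/k$. Group privacy gives
$$\Pr[O_j]\le e^{r\varepsilon}\Big(e^{-d^2/(32k^2\alpha^2)}+r\delta\Big)+\frac{0.1}k\le\frac{0.3}k$$
for small $c'$ and large $C$. This is a contradiction. Since $d=a\sqrt{dt}/3$, the bound follows. ∎

## 6 Conclusion and future work

Up to logarithms, the worst-case cost of making an estimator private is determined by its sample size, its confidence exponent and the Kolmogorov widths of its confidence region. One polynomial-time algorithm attains this cost without knowing the widths or the orientation of the region.

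Two questions remain open. The running time is a large polynomial, and we have not optimized the factor $Q^{12}$. How many calls to the estimator are needed? Also, (7) loses the factor $\tau_*$, which is polynomial in $d$ for the $\ell_1$ and nuclear norms. Can an efficient reduction avoid this loss when the norm is unknown?
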